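# The Resolution Limit of the t-SNE Objective for Data Visualization

Claude

*Autonomous unpublished manuscript*

## Abstract

t-SNE draws a dataset in the plane by minimizing a non-convex loss. Its known clustering guarantees concern a preliminary "early exaggeration" phase, and leave open whether minimizing the loss itself reveals clusters.

We answer this question in terms of *leakage*, the amount of affinity that a cluster sends to the rest of the data. If the clusters are internally well connected and of comparable size, and their leakage is at most $c/\log^2 n$, then every near-optimal embedding is a visualization. This holds for any number of clusters and any perplexity. Conversely, for sparse affinities, no near-optimal embedding is a visualization unless some cut between the clusters has weight $O(1/\log n)$. Both exponents of $\log n$ are optimal.

For a mixture of two Gaussians in $\mathbb R^d$ at fixed perplexity, we show that the critical separation of the means has order $(d/\log n)^{1/4}\sqrt{\log\log n}$, and we determine it within a factor $\sqrt2$.

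## 1 Introduction

The t-SNE method of van der Maaten and Hinton (2008) is a standard way to look for clusters in high-dimensional data. It converts $n$ data points into affinities $p_{ij}$, and seeks points in the plane whose own affinities are close to these in KL divergence. Users read the islands in the resulting picture as clusters.

Arora, Hu and Kothari (2018) defined what it means for such a picture to be correct, and proved that t-SNE produces one on spherical, well-separated data. Their theorem stops at the end of early exaggeration, during which attraction is multiplied by a factor polynomial in $n$. It also needs a perplexity comparable to the cluster size. In practice the perplexity is a constant such as 30, and exaggeration is followed by minimization of the true loss.

Does the true loss favor a correct picture? There are reasons for doubt. Yang, Chen and Corander (2021) report datasets on which a smaller loss gives worse clusters. Li and Mossel (2026) raise the possibility that optimization undoes the work of early exaggeration. This paper identifies when the loss favors a correct picture and when it does not.

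**Formalizing the Question.** Let $\mathcal C_1,\dots,\mathcal C_k$ be a ground-truth partition of $[n]$.

**Definition 1.1** (Visualization). *An embedding $y_1,\dots,y_n\in\mathbb R^2$ is a $(\delta,K)$-visualization if there are disjoint sets $\mathcal V_1,\dots,\mathcal V_k\subseteq[n]$ such that:*

1. *$|\mathcal V_\ell\,\triangle\,\mathcal C_\ell|\le\delta|\mathcal C_\ell|$ for every $\ell$, and*
2. *$K\|y_i-y_{i'}\|\le\|y_i-y_j\|$ whenever $i,i'\in\mathcal V_\ell$, $j\in\mathcal V_{\ell'}$ and $\ell\ne\ell'$.*

The case $K=2$ is the $(1-\delta)$-visualization of Arora et al. (2018). It is *full* when $\delta=0$.

We describe the input through its affinities alone. Write $P(A,B)=\sum_{i\in A,j\in B}p_{ij}$ and $\mathrm{cut}(S)=P(S,S^c)$. The total affinity is 1.

**Definition 1.2** (Expansion and leakage). *A set $\mathcal C$ is a $(\phi,\epsilon)$-cluster if $\mathrm{cut}(\mathcal C)\le\epsilon|\mathcal C|/n$ and*
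$$P(S,\mathcal C\setminus S)\ge(\phi|S|-\epsilon|\mathcal C|)/n\quad\text{for all }S\subseteq\mathcal C\text{ with }|S|\le|\mathcal C|/2.$$
*We call $\phi$ the expansion and $\epsilon$ the leakage.*

This is a slightly relaxed form of the usual inner and outer conductance conditions (Kannan, Vempala and Vetta, 2004; Oveis Gharan and Trevisan, 2014).

### 1.1 Our Results

Our first result shows that inverse polylogarithmic leakage is enough.

**Theorem 1.3** (Informal, see Theorem 3.1). *Suppose the clusters have comparable sizes, constant expansion, and leakage at most $c/\log^2n$. Then every near-minimizer of the t-SNE loss is a visualization, whatever the number of clusters.*

On the data studied by Arora et al., every minimizer is a full visualization. This holds for up to $n^{0.99}$ clusters, whereas their analysis allows $k\ll n^{1/5}$ (Corollary 3.2).

One might expect a small constant leakage to suffice, as it does for spectral clustering with a fixed number of clusters. Our second result shows that it does not.

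**Theorem 1.4** (Informal, see Theorem 4.2). *Suppose the affinities are sparse and there is a fixed number of clusters, each with constant expansion. If every cut between clusters has weight at least $\epsilon\ge A/\log n$, for a large constant $A$, then the loss of every visualization exceeds the optimum by $\Omega(\epsilon)$.*

Thus t-SNE has a *resolution limit*. Any fixed amount of mixing, however small, closes the gap between clusters once the sample is large enough. The window between the two theorems is real: some inputs fail at leakage $(\log n)^{-2+o(1)}$, and others succeed at $(\log n)^{-1-o(1)}$ (Proposition 4.6).

**Proof Technique.** We compare an embedding with copies that have been folded like a sheet of paper, along random creases. Folding lengthens no pair, so it costs no attraction. A small random shift of each layer controls the repulsion between overlapping layers. This lets us move whole clusters without knowing anything about their internal arrangement.

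The limit $1/\log n$ comes from planar geometry. Two clusters of diameter $D$ at distance about $D$ contribute about $n^2/D^2$ to the normalizing constant of t-SNE. Inside a cluster, each of $\Omega(\log n)$ dyadic distance scales contributes at least as much. The repulsion between clusters therefore has strength $O(1/\log n)$, while their attraction has strength $\epsilon$. The main difficulty is that $\delta n$ exceptional points might prop the clusters apart. We rule this out by an iteration in the style of De Giorgi (1957).

**Application to Mixture Models.** Together, the two theorems locate the transition for Gaussian data under the standard bandwidth rule.

**Theorem 1.5** (Informal, see Theorem 5.1). *Fix the perplexity, and sample from two standard Gaussians in high dimension $d$ whose means are at squared distance $t\sqrt{3d/\log n}\,\log\log n$. Near-minimizers are visualizations if $t>2$, and are not if $t<1$.*

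**Remark.** *These are asymptotic results about embeddings of nearly optimal loss, however they are found. We do not claim that gradient descent finds one. Failure means that Definition 1.1 is violated; the clusters might still occupy adjacent regions.*

### 1.2 Related Work

Linderman and Steinerberger (2019), Arora et al. (2018) and Cai and Ma (2022) obtain clustering guarantees from the dynamics of early exaggeration. For minimizers, Shaham and Steinerberger (2017) prove a bound for SNE that is informative when there are many small clusters. Bergam, Snoeck and Verma (2026) show that weakly and strongly separated inputs can have the same stationary embeddings. Li and Mossel (2026) show that minimizers collapse when the affinities are almost uniform. Haridas and Murray (2026) study the abundance of critical points. We know of no earlier visualization guarantee for t-SNE minimizers on a general class of clustered inputs, and no earlier resolution limit.

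Our methods are closest to work on large-sample limits. Murray and Pickarski (2024) showed that minimizers spread out when the affinities are sparse. Calder, Huang, Murray and Pickarski (2026) showed that planar repulsion becomes local in the limit, and studied how cutting an embedding affects the limiting energy. Lemma 4.3 is a finite-sample counterpart of the spreading and locality phenomena. Randomly shifted grids are a standard tool in geometric algorithms (Arora, 1998).

The crowding of clusters on large datasets is known empirically, and is usually treated by adding exaggeration (Linderman et al., 2017; Böhm, Berens and Kobak, 2022).

## 2 Preliminaries and Notation

Throughout, $n$ is sufficiently large, logarithms are natural, and sums over pairs run over ordered pairs $i\ne j$.

**The t-SNE Objective.** Each point $i$ has a probability distribution $p_{\cdot|i}$ on the other points, and
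$$p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n}.\tag{1}$$
In t-SNE, $p_{j|i}\propto\exp(-\|x_i-x_j\|^2/2\sigma_i^2)$, where $\sigma_i$ is chosen so that the entropy is $\log N$. The number $N$ is the *perplexity*. It follows that $\max_jp_{j|i}\ge1/N$. Our general theorems hold for all affinities of the form (1). Note that
$$P(S,S)\le|S|/n.\tag{2}$$

For an embedding $\mathcal Y$, put $r_{ij}=\|y_i-y_j\|$, $\psi(r)=\log(1+r^2)$ and $w(r)=1/(1+r^2)$. Let $Z=\sum w(r_{ij})$ and $Q(A,B)=\sum_{i\in A,j\in B}w(r_{ij})/Z$. Up to an additive constant, the KL loss is
$$f(\mathcal Y)=\sum p_{ij}\psi(r_{ij})+\log Z.$$
We call the first term the *attraction*. An embedding is *$\eta$-optimal* if $f(\mathcal Y)\le\inf f+\eta$. Since $\log x\le x-1$, every random competitor $\mathcal Y'$ to an $\eta$-optimal embedding satisfies
$$0\le\eta+\sum p_{ij}\,\mathbb E[\psi(r'_{ij})-\psi(r_{ij})]+\frac{\mathbb EZ'-Z}{Z}.\tag{3}$$

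We always assume $Z\ge n^{-100}$. If this fails, shrink the embedding until $Z=n^{-100}$. Before and after shrinking, all $w(r_{ij})\le n^{-100}$, so $f$ is within $2n^{-100}$ of the scale-invariant quantity $\sum p_{ij}\log r_{ij}^2+\log\sum r_{ij}^{-2}$. Hence $\eta$ grows by at most $4n^{-100}$, which our error terms absorb. Definition 1.1 is unaffected.

**Folds.** A *fold* is a map $G(y)=(g_1(y^1),g_2(y^2))$, where each $g_c$ is continuous and piecewise linear with slopes $\pm1$. The breakpoints are *creases*, and they divide the plane into rectangular *cells*.

To apply $G$ with *jitter* $\tau$, send $y_i$ to $G(y_i)+v$. Here $v$ is uniform in the disc of radius $\tau$, shared within each cell and independent between cells. A random fold is *$\lambda$-sparse* if, in each coordinate, every interval of length $t$ contains a crease with probability at most $t/\lambda$.

**Lemma 2.1** (Cost of folding). *If $v$ is uniform in the disc of radius $\tau$, then $\mathbb E\,w(\|y+v\|)\le\psi(\tau)/\tau^2$ for every $y$. A $\lambda$-sparse fold with jitter $\tau$ preserves distances within cells, and every pair satisfies*
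$$\mathbb E(\psi(r'_{ij})-\psi(r_{ij}))^+\le8\tau/\lambda,\qquad \mathbb E\,w(r'_{ij})\le w(r_{ij})+\psi(\tau)/\tau^2.$$

*Proof.* Since $w$ is decreasing, its average over a disc is largest when the disc is centered, and that average is $\psi(\tau)/\tau^2$. Applying this to pairs in different cells gives the last inequality. A pair at distance $r$ is separated by a crease with probability at most $2r/\lambda$. In that case $r'\le r+2\tau$, and $\psi(r+2\tau)-\psi(r)\le4\tau/r$. □

The *box fold of scale $s$* draws $u$ uniformly from $[s,3s]$. It takes $g_1=g_2$ to be the identity on $[u-4s,u]$, with creases at $u+4s\mathbb Z$. This fold is $2s$-sparse, and $[-s,s]^2$ lies in one cell. If $\tau\le s/10$, the new points have norm at most $5s$ and mutual distances at most $6s$.

## 3 Visualization via the t-SNE Objective

**Theorem 3.1.** *For every integer $a\ge1$ there is $c_a>0$ such that the following holds. Let $\phi\in(0,1]$, $\delta\in(0,1/2]$ and $K\ge2$. Suppose that $\mathcal C_1,\dots,\mathcal C_k$ are $(\phi,\epsilon)$-clusters with sizes in $[m,Bm]$, and that*
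$$n^{-10}\le\epsilon\le c_a\min\left\{\frac{\phi\delta}{\log n},\ \frac{\phi^{2a+4}\delta^{4/a}}{BK^2\log^2n}\right\}.\tag{4}$$
*Then every $(\epsilon m/n)$-optimal embedding is a $(\delta,K)$-visualization.*

For constant $\delta$, take $a=1$. Larger values of $a$ let us reach $\delta<1/n$.

**Corollary 3.2.** *Fix $c>0$. Consider $\gamma$-spherical, $\gamma$-well-separated data in the sense of Arora et al. (2018), with $k\le n^{1-c}$ clusters and the bandwidths of their Theorem 3.1. Every $n^{-2}$-optimal embedding is a full visualization.*

Fix an embedding as in Theorem 3.1, and define a length $L$ by
$$L^2=Bmn\log n/Z.$$
By (4) and $Z\ge n^{-100}$, we have $L\le n^{57}$. The theorem follows from two lemmas.

**Lemma 3.3** (Little affinity between clusters). *Every cluster satisfies $Q(\mathcal C,\mathcal C^c)=O(\epsilon\log n)\,|\mathcal C|/n$. Moreover, $L\ge1$.*

**Lemma 3.4** (Confinement of clusters). *There is $R$ with $L\le R=O_a(\phi^{-a-2}\delta^{-2/a})L$ such that each cluster has all but a $\delta$ fraction of its points in a square of side $2R$.*

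*Proof of Theorem 3.1.* Let $\mathcal V_\ell$ consist of the points of $\mathcal C_\ell$ in its square. Its diameter is at most $3R$. Suppose that two of these sets, $\mathcal V_\ell$ and $\mathcal V_{\ell'}$, come within distance $3KR$. Then all pairs between them are within $6KR$, so
$$Q(\mathcal C_\ell,\mathcal C_\ell^c)\ge\frac{(|\mathcal C_\ell|/2)(m/2)}{37K^2R^2Z}=\frac{|\mathcal C_\ell|}{n}\cdot\frac{(L/R)^2}{148BK^2\log n}.$$
For small $c_a$, this contradicts Lemma 3.3 and (4). □

### 3.1 Proofs of Lemmas 3.3 and 3.4

Fix a cluster $\mathcal C$, let $\mu=|\mathcal C|/n$, and put the origin at a coordinatewise median of its points. For $s\ge0$ and each of the four signed coordinate vectors $e$, define
$$U_e(s)=\{i\in\mathcal C:\langle y_i,e\rangle>s\},\qquad T_e(s)=|U_e(s)|/n+P(U_e(s),\mathcal C).$$
Let $T(s)=\sum_eT_e(s)$. Each point lies in at most two of the sets $U_e(s)$, so (2) gives $T(s)\le4\mu$. Let $W(s)$ be the total affinity of pairs in $\mathcal C$ with $r_{ij}>12s$.

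**Lemma 3.5.** *If $1\le\tau\le s/10$ and $s\le n^{400}$, then*
$$W(s)+Q(\mathcal C,\mathcal C^c)=O\!\left(\epsilon\mu\log n+\Big(\frac\tau s+\frac{L^2}{\tau^2}\Big)T(s)\right).$$

*Proof.* Apply to $\mathcal C$ the box fold of scale $s$ with jitter $\tau$. Independently, apply to $\mathcal C^c$ the box fold of scale $n^{400}$ with jitter $n^{200}$. We bound the terms of (3) using Lemma 2.1.

- *Pairs inside $\mathcal C$.* Each pair counted by $W(s)$ lowers $\psi$ by at least $\psi(12s)-\psi(6s)>1$. Only pairs with an endpoint outside $[-s,s]^2$ can change. Their affinity is at most $2T(s)$, so they add $O(T(s)\tau/s)$ to the attraction. There are at most $2nT(s)|\mathcal C|$ of them, so they add $O(ZT(s)L^2/\tau^2)$ to $Z$.
- *Pairs inside $\mathcal C^c$.* These contribute $O(n^{-200})$ to (3).
- *Pairs between $\mathcal C$ and $\mathcal C^c$.* Their new lengths are at most $10n^{400}$, so they add $O(\epsilon\mu\log n)$ to the attraction. Their contribution to $Z$ was $2ZQ(\mathcal C,\mathcal C^c)$. The independent jitter makes it $O(Zn^{-200})$ in expectation.

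Substitute these bounds into (3), and use $\epsilon\mu\ge\max\{\epsilon m/n,\,n^{-11}\}$. □

*Proof of Lemma 3.3.* The first claim is Lemma 3.5 with $s=n^{400}$ and $\tau=n^{200}$. Summing over clusters gives $\sum_\ell Q(\mathcal C_\ell,\mathcal C_\ell^c)\le1/2$. Hence $Z\le2\sum_\ell|\mathcal C_\ell|^2\le2Bmn$, and so $L\ge1$. □

*Proof of Lemma 3.4.* For $t\ge0$, the set $U=U_e(t)$ contains at most half of $\mathcal C$. By (2) and expansion,
$$T_e(t)\le2|U|/n+P(U,\mathcal C\setminus U)\le\tfrac3\phi\big(P(U,\mathcal C\setminus U)+\epsilon\mu\big).$$
A pair of length at most $12s$ that leaves $U$ must start in $U_e(t)\setminus U_e(t+12s)$. Thus $P(U,\mathcal C\setminus U)\le W(s)+T_e(t)-T_e(t+12s)$. Combining the two bounds,
$$T_e(t+12s)\le(1-\phi/3)T_e(t)+W(s)+\epsilon\mu.$$

Let $\theta=(\delta/8)^{1/a}$ and $J=\lceil(3/\phi)\log(2/\theta)\rceil$. Iterate $J$ times from $t=s$, and sum over $e$:
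$$T(13Js)\le\tfrac\theta2T(s)+\tfrac{12}\phi(W(s)+\epsilon\mu).$$
Take $\tau=AL/\sqrt{\phi\theta}$ and $s_0=A\tau/(\phi\theta)$, where $A$ is a large absolute constant. For $s_0\le s\le n^{400}$, Lemma 3.5 gives
$$T(13Js)\le\theta T(s)+O(\epsilon\mu\log n/\phi).$$

Set $R=(13J)^as_0$. Then $R=O_a(\phi^{-a-2}\theta^{-2})L$, which is below $n^{400}$ by (4). After $a$ steps,
$$T(R)\le4\theta^a\mu+O(a\epsilon\mu\log n/\phi)\le\delta\mu.$$
At most $nT(R)\le\delta|\mathcal C|$ points of $\mathcal C$ lie outside $[-R,R]^2$. □

### 3.2 Spherical, Well-Separated Data

*Proof of Corollary 3.2.* Arora et al. (2018, Appendix A.1, display (10) and the lines after it) show the following. For each point $i$ in a cluster $\mathcal C$, there is $f_i$ with $\Omega(1/|\mathcal C|)\le f_i\le2/|\mathcal C|$ such that:

- $p_{j|i}\ge f_i$ for at least $0.51|\mathcal C|$ points $j\in\mathcal C$;
- $p_{j|i}\le f_i/n^2$ for all $j\notin\mathcal C$.

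Their definition also gives a minimum cluster size $m\ge0.1n/k\ge0.1n^c$.

If $|S|\le|\mathcal C|/2$, at least $0.01|\mathcal C|$ of the points in the first item lie outside $S$. So each cluster is a $(\phi,\epsilon)$-cluster with $\phi=\Omega(1)$ and $\epsilon=2/(mn)$. Apply Theorem 3.1 with $B=n/m$, $\delta=1/(2n)$, $K=2$ and $a=\lceil4/c\rceil$. □

## 4 The Resolution Limit

We need only a weak form of sparsity.

**Definition 4.1** (Granular affinities). *The affinities are $\kappa$-granular if $[n]$ can be partitioned into blocks of size at most $n^{1-\kappa}$ so that the pairs inside blocks have total affinity at least $\kappa$.*

**Remark.** *This holds with constant $\kappa$ whenever the perplexity is bounded and no point is the nearest neighbor of more than $n^{1-c}$ points. Indeed, mark each point with probability $1/2$, and attach each unmarked point to its nearest neighbor if that neighbor is marked. The resulting stars have expected total affinity at least $1/(4N)$.*

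**Theorem 4.2.** *Fix $\phi,\kappa\in(0,1)$ and $k\ge2$. Let $K=2$ if $k=2$, and $K=2k$ otherwise. There are $\delta_0,A>0$ such that the following holds for all $0<\delta\le\delta_0$. Suppose the affinities are $\kappa$-granular, and*
$$\mathrm{cut}(U)\ge\phi|U|/n-1/\log n\tag{5}$$
*for every $U$ containing at most a $\delta$ fraction of each cluster. If an $\eta$-optimal embedding is a $(\delta,K)$-visualization, then some set $S$ satisfies*
$$\mathrm{cut}(S)\le A\left(\eta+\frac1{\log n}\right),$$
*and each of $S$ and $S^c$ contains one of the sets $\mathcal V_\ell$.*

Condition (5) holds, for example, if $P(S,\mathcal C\setminus S)\ge\phi|S|/n$ whenever $S$ is at most half of a cluster $\mathcal C$.

In this section, implicit constants depend only on $\phi$, $\kappa$ and $k$. We may assume $\eta\le1$, since otherwise $S=\mathcal V_1$ works. Put $\omega=\eta+1/\log n$, and let $D$ be the diameter of the embedded set $\bigcup_\ell\mathcal V_\ell$.

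**Lemma 4.3** (Spreading). *We have $D\ge n^{\kappa^2/3}$ and $Z=\Omega(n^2\psi(D)/D^2)$. In particular, $Z=\Omega(n^2\log n/D^2)$.*

Let $\rho=1/(4k)$. We can choose coordinates so that $\bigcup_\ell\mathcal V_\ell$ lies in $[-D,D]^2$ and avoids the strip $|y^1|<\rho D$, with an entire set $\mathcal V_\ell$ on each side.

- If $K=2k$, project onto a diameter. The $k$ sets project into intervals of length at most $D/(2k)$, so they leave a gap of length at least $D/(2k)$.
- If $k=K=2$, take a closest pair between the two sets, at distance $g$. Each set lies within $g/2$ of its own endpoint, and at distance at least $g$ from the other endpoint. Its projection therefore advances at most $g/8$ along the joining segment. The gap is at least $3g/4\ge3D/8$.

In both cases, put the origin on the segment, at the middle of the gap.

The *moat* consists of this strip and the exterior of the square. To measure depth in it, define
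$$d_1(t)=\max\{\rho D-|t|,\,|t|-D\},\qquad d_2(t)=|t|-D,\qquad I_c(s)=\{t:d_c(t)>s\},$$
$$U(s)=\{i:y_i^1\in I_1(s)\text{ or }y_i^2\in I_2(s)\},\qquad\nu(s)=|U(s)|/n+P(U(s),[n]).$$
For $s\ge0$, the set $U(s)$ contains at most a $\delta$ fraction of each cluster.

**Lemma 4.4** (Few pairs stretch across the moat). *Let $s\ge0$ and $h=\sigma D>0$ satisfy $s+2h\le\rho D$. Call a pair stretched if, for some $c$, the interval between $y_i^c$ and $y_j^c$ meets $I_c(s+h)$ in length at least $b=\phi h/24$. The total affinity $E$ of stretched pairs satisfies*
$$E\le\frac\phi{24}\nu(s)+O\!\left(\sigma^{-8}\frac{|U(s)|^2}{n^2}+\sigma^{-4}\omega\right).$$

**Lemma 4.5** (The moat is almost empty). *If $\delta_0$ is small enough, then $\nu(\rho D/2)=O(\omega)$.*

*Proof of Theorem 4.2.* Let $S=\{i:y_i^1<0\}$, and take $s=\rho D/2$ and $h=\rho D/4$. A pair crossing the cut either has an endpoint in $U(s)$ or is stretched. Since $|U(s)|^2/n^2\le\nu(s)$, Lemmas 4.4 and 4.5 give $\mathrm{cut}(S)\le\nu(s)+E=O(\omega)$. □

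### 4.1 Proof of Lemma 4.3

Place each block of Definition 4.1 at an independent uniform point in a disc of radius $n^{\kappa/2}$. The attraction is at most $(1-\kappa)\kappa\log n+O(1)$. By Lemma 2.1, the expected normalizing constant is $O(n^{2-\kappa}\log n)$. Hence
$$\inf f\le(2-\kappa^2)\log n+O(\log\log n).$$
In the given embedding, at least half the points lie in a set of diameter $D$. So $f(\mathcal Y)\ge\log Z\ge\log\frac{n^2}{5(1+D^2)}$, which yields $D\ge n^{\kappa^2/3}$.

If $D>n^{60}$, the second claim follows from $Z\ge n^{-100}$. Otherwise, consider a power of two $r$ with $\max\{1,Dn^{-1/3}\}\le r\le D$. There are $\Omega(\log n)$ such values.

Cover $\bigcup_\ell\mathcal V_\ell$ by $O(D^2/r^2)=o(n)$ cells of diameter $r$. By Cauchy–Schwarz, $\Omega(n^2r^2/D^2)$ pairs of distinct indices share a cell. Also, $w(r_{ij})=\Omega(\sum r^{-2})$, where the sum runs over powers of two $r\ge\max\{1,r_{ij}\}$. Each scale therefore contributes $\Omega(n^2/D^2)$ to $Z$. As $\psi(D)=O(\log n)$, the claim follows. □

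### 4.2 Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* We fold up the moat like an accordion. Let $\lambda=b/100$, and draw $u$ uniformly from $[0,2\lambda]$. Give $g_c$ slope $-1$ on each interval $u+[2j\lambda,(2j+1)\lambda]$, $j\in\mathbb Z$, that is contained in $I_c(s+h)$. Give it slope $+1$ elsewhere. This fold is $\lambda$-sparse.

The set $I_c(s+h)$ has at most three components, and $g_c$ changes by at most $5\lambda$ over any subinterval of a component. Thus, for $t<t'$,
$$|g_c(t')-g_c(t)|=\mathrm{length}\big([t,t']\setminus I_c(s+h)\big)\pm15\lambda.\tag{6}$$
Apply the fold to all points with jitter $\tau=c_0\sigma^3D$, where $c_0$ is a small constant. The implicit constants below do not depend on $c_0$.

*Attraction.* Consider a stretched pair. By (6), one coordinate difference falls by at least $b/2$, and the other does not grow. Its squared length therefore falls by at least $b^2/4$. Also by (6), its folded length is at most $8D$. Jitter then adds at most $36D\tau\le b^2/8$ to the squared length, and leaves the length below $10D$. Since $D\ge1$, the value of $\psi$ falls by at least
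$$\log\left(1+\frac{b^2}{808D^2}\right)=\Omega(\sigma^2).$$

A pair separated by a crease, with no endpoint in $U(s)$, must span the middle component of $I_1(s+h)$. That component has length at least $2h$, so the pair is stretched. Thus all other affected pairs have total affinity at most $2\nu(s)$. By Lemma 2.1, they add $O(c_0\sigma^2\nu(s))$ to the attraction.

*Normalizing constant.* By Lemmas 2.1 and 4.3, pairs inside $U(s)$ add at most
$$|U(s)|^2\psi(\tau)/\tau^2=O\big(Zc_0^{-2}\sigma^{-6}|U(s)|^2/n^2\big).$$
Now consider a separated pair with an endpoint outside $U(s)$. In the coordinate of the crease, its interval has length at least $h$ outside $I_c(s+h)$. By (6), its new length is at least $h-15\lambda-2\tau\ge h/2$. All such pairs together add at most $4n^2/h^2=O(Z\sigma^{-2}/\log n)$.

Inequality (3) now gives
$$\sigma^2E=O\big(c_0\sigma^2\nu(s)+c_0^{-2}\sigma^{-6}|U(s)|^2/n^2+\sigma^{-2}\omega\big).$$
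Choosing $c_0$ small enough proves the lemma. □

*Proof of Lemma 4.5.* Take $s,h$ as in Lemma 4.4. For $t\in[s+h,s+2h]$, inequalities (2) and (5) give
$$\nu(s+2h)\le\nu(t)\le\tfrac3\phi\big(\mathrm{cut}(U(t))+1/\log n\big).$$

We average over $t$. A pair $(i,j)$ contributes when $i\in U(t)$ and $j\notin U(t)$, which requires $i\in U(s)$. Let $c$ be the coordinate in which $y_i$ is deeper. Every contributing $t$ lies between $d_c(y_j^c)$ and $d_c(y_i^c)$. Since $d_c$ is 1-Lipschitz, these $t$ have measure less than $b$ unless the pair is stretched. The average cut is therefore at most $(b/h)\nu(s)+E$. By Lemma 4.4,
$$\nu(s+2h)\le\tfrac14\nu(s)+O\big(\sigma^{-8}|U(s)|^2/n^2+\sigma^{-4}\omega\big).\tag{7}$$

Suppose $\nu(s)\le x$. Then $|U(s)|^2/n^2\le x\min\{x,\delta\}$. So (7) gives $\nu(s+2\sigma D)\le x/2$ for
$$\sigma=A_1\big(\min\{x,\delta\}^{1/8}+(\omega/x)^{1/4}\big),$$
where $A_1$ is a large constant.

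Start with $s=0$ and $x=2$, and keep halving while $x\ge A_2\omega$. The values of $\sigma$ sum to
$$O\big(A_1(\delta^{1/8}\log(1/\delta)+A_2^{-1/4})\big).$$
This is at most $\rho/4$ when $\delta_0$ is small and $A_2$ is large. Thus every step is admissible, and we finish with $s\le\rho D/2$ and $\nu(s)\le A_2\omega$. □

### 4.3 Both Exponents Are Optimal

**Proposition 4.6.** *For infinitely many $n$, each of the following occurs for some $1/3$-granular affinities of the form (1), with two equal clusters of constant expansion.*

(a) *The leakage is $O((\log\log n)^3/\log^2n)$, yet no $(1/\log n)$-optimal embedding is a $(\delta_0,2)$-visualization. Here $\delta_0>0$ is an absolute constant.*

(b) *Every $S$ with $n/3\le|S|\le2n/3$ has $\mathrm{cut}(S)=\Omega\big(\frac1{\log n\,(\log\log n)^2}\big)$. Yet for any fixed $\delta,K$ and large $n$, every $(\log n)^{-2}$-optimal embedding is a $(\delta,K)$-visualization.*

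In (a) the leakage is concentrated on a few heavy pairs, and in (b) it is spread evenly. The proof is in Appendix A.

## 5 Mixtures of Gaussians at Fixed Perplexity

**Theorem 5.1.** *Fix a perplexity $N\ge3$ and a number $t\ge0$. Draw $n$ independent points from $\frac12\mathcal N(\mu_1,I_d)+\frac12\mathcal N(\mu_2,I_d)$, where $d\ge(\log n)^{100}$ and*
$$\|\mu_1-\mu_2\|^2=t\sqrt{3d/\log n}\,\log\log n.$$
*The following hold with probability tending to 1.*

(a) *If $t>2$, then for any fixed $\delta>0$ and $K\ge2$, every $(\log n)^{-3}$-optimal embedding is a $(\delta,K)$-visualization.*

(b) *If $t<1$, then no $(1/\log n)$-optimal embedding is a $(\delta_0,2)$-visualization, where $\delta_0=\delta_0(N,t)>0$.*

For $0<t<1$ the clusters still have constant expansion and vanishing leakage, and almost every point has its nearest neighbor in its own cluster. The failure in (b) is therefore caused by the loss. The following lemma is proved in Appendix B.

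**Lemma 5.2.** *In this setting, fix $0<\gamma\le0.01$. There are constants $\phi,\kappa>0$ such that, with probability tending to 1:*

(i) *both clusters are $(\phi,\epsilon)$-clusters with $\epsilon=O((\log n)^{-t(1-2\gamma)}+(\log n)^{-5})$;*

(ii) *the affinities are $\kappa$-granular, and (5) holds whenever $|U|\le\phi n$;*

(iii) *$\mathrm{cut}(S)=\Omega((\log n)^{-t(1+\gamma)})$ whenever $n/3\le|S|\le2n/3$.*

*Proof of Theorem 5.1.* With high probability, both clusters have size $(1/2+o(1))n$. For (a), choose $\gamma$ and $t'$ with $2<t'<\min\{3,t(1-2\gamma)\}$. Apply Theorem 3.1 with $\epsilon=(\log n)^{-t'}$.

For (b), choose $\gamma$ with $t(1+\gamma)<1$. If such a visualization existed, Theorem 4.2 would give a cut of weight $O(1/\log n)$ with at least $n/3$ points on each side. This contradicts (iii). □

## 6 Conclusion

The t-SNE loss favors a correct picture of well-connected clusters when their leakage is sufficiently small. For sparse affinities, the tolerated leakage is an inverse power of $\log n$, with exponent between 1 and 2, and both ends occur.

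Two questions remain. The first is to locate the Gaussian transition within $1\le t\le2$. The second is whether the local minima reached by gradient descent obey the same limit.

# Appendix

## A Proofs for Section 4

Write $\Lambda=\log\log n$. If weights $a_{ij}\in[0,\alpha]$ have sum $g>0$, Jensen's inequality gives
$$\sum a_{ij}(\psi(t)-\psi(r_{ij}))^+\le\sum a_{ij}\log\big(1+(1+t^2)w(r_{ij})\big)\le g\log\Big(1+\frac{(1+t^2)\alpha Z}{g}\Big).\tag{8}$$

### A.1 Proof of Proposition 4.6(a)

**The affinities.** Split each cluster into blocks of even size $b=\Theta(\log n/\Lambda^2)$. Choose $M=\Theta(n\Lambda^3/\log^2n)$ disjoint *links*, each consisting of one block from each cluster. Fix a perfect matching of $[n]$ that stays inside blocks, except that two matching edges join the blocks of each link.

Let $p_{\cdot|i}$ be the average of three distributions: uniform on the rest of $i$'s cluster, uniform on the rest of its block, and the point mass at its partner. Call the affinity from the first distribution *diffuse*, and that from the other two *local*. The expansion is at least $1/6$ with no additive slack, the leakage is $O(M/n)$, and the affinities are $1/3$-granular.

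**A visualization has many long local pairs.** Suppose a $(1/\log n)$-optimal embedding is a $(\delta_0,2)$-visualization, and use the notation of Section 4. By Lemma 4.5, $|U(\rho D/2)|=O(n/\log n)$. The line $y^1=0$ cuts affinity $O(1/\log n)$, so by expansion only $O(n/\log n)$ points lie on its wrong side.

Both counts are $o(Mb)$. In at least half the links, therefore, most points of one block have $y^1\le-\rho D/2$, and most points of the other have $y^1\ge\rho D/2$. Take a matching edge joining these blocks. Either it has length at least $\rho D/3$, or one endpoint is that far from most of its own block. In total, pairs of length at least $\rho D/3$ inside links carry local affinity $\Omega(M/n)$.

**A better embedding.** Put
$$L^2=n^2\log n/Z,\qquad s=L\log^2n,\qquad r_0^2=\max\{1,\,n\log^3n/Z\}.$$
Apply the box fold of scale $s$ with jitter $L\log n$ to the points outside links. Send each link to an independent uniform point in the centered disc of radius $s$. Then displace each of its points independently and uniformly within distance $r_0$. All new distances are $O(s)$. By Lemma 2.1,
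$$\frac{\mathbb EZ'-Z}{Z}\le O\Big(\frac{n^2\log n}{ZL^2\log^2n}+\frac{nb\log n}{Zr_0^2}\Big)=O(1/\log n).$$
Pairs with both endpoints outside links add $O(1/\log n)$ to the attraction.

The diffuse affinity touching links and the local affinity inside links each have total $g=\Theta(\Lambda/\log n)$. Each adds $O(g\Lambda)$ to the attraction. For the first, use (8) with $\alpha=O(n^{-2})$ and $t=O(s)$. For the second, use (8) with $\alpha=1/n$ and $t=2r_0$ if $r_0>1$, and the bound $g\psi(2)$ otherwise. The total cost is $O(\Lambda^2/\log n)$.

By Lemma 4.3, $D/r_0\ge n^{\Omega(1)}$. So the long local pairs lower the attraction by $\Omega(M\log n/n)=\Omega(\Lambda^3/\log n)$. This contradicts (3). □

### A.2 Proof of Proposition 4.6(b)

Let $\epsilon=1/(\Lambda^2\log n)$, and fix a perfect matching inside each cluster. Let $p_{\cdot|i}$ spread mass $\epsilon$ uniformly over the other cluster. Half the remaining mass goes to $i$'s partner, and half is uniform on the rest of its cluster. Granularity and expansion are immediate. Every $p_{ij}$ is at least $\epsilon/n^2$, which gives the bound on cuts.

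Repeat the proof of Theorem 3.1 with $a=B=1$ and $m=n/2$. Here $L\ge1$ because $Z\le n^2$. Replace $n^{400}$ and $n^{200}$ by $L\log^{10}n$ and $L\log^5n$. The negligible terms in Lemma 3.5 become $O(\log^{-5}n)$. By (8) with $g=\epsilon$ and $\alpha=2\epsilon/n^2$, pairs between clusters add only $O(\epsilon\Lambda)$ to the attraction.

The lemmas of Section 3 therefore hold with $\epsilon\Lambda$ in place of $\epsilon\log n$, and with $R=O(L)$. The final contradiction still applies, because $\epsilon\Lambda=o(1/\log n)$. □

## B Proofs for Section 5

We prove Lemma 5.2. Almost every point has its nearest neighbor in a small set of *hubs*, a phenomenon described by Radovanović et al. (2010). This lets us take a union bound over subsets of the hubs alone. Implicit constants may depend on $N$, $t$ and $\gamma$.

Let $z_i$ be $x_i$ minus the mean of its component, and write $i\not\sim j$ for points from different components. Put
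$$\lambda=\sqrt{2\log n},\qquad\theta=\frac{\|\mu_1-\mu_2\|^2}{\sqrt{6d}},\qquad X_{ij}=\frac{\|z_i\|^2+d-\|x_i-x_j\|^2}{\sqrt{6d}}.$$
Then $\theta\lambda=t\log\log n$, and $p_{j|i}\propto\exp(\beta_i\lambda X_{ij})$ for some $\beta_i>0$. We call $X_{ij}$ a *score* in row $i$.

With probability $1-o(n^{-10})$, the points are *typical*: all of $|\|z_i\|^2-d|$ and $|\langle z_i,z_j\rangle|$ are at most $\sqrt d\log n$, and all $|\langle z_i,\mu_1-\mu_2\rangle|$ are at most $d^{1/4}\log n$. Points on which we condition are assumed typical.

Let $\bar\Phi$ be the standard normal tail. We use two classical facts about the noncentral $\chi^2_d$ distribution.

- By Cramér's theorem (Petrov, 1975, Chapter VIII), both standardized tails at $x$ equal $(1+o(1))\bar\Phi(x)$. This is uniform over $0\le x\le d^{1/7}$ and noncentrality at most $2d$.
- The family has monotone likelihood ratio in the noncentrality parameter (Lehmann and Romano, 2005).

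Given $x_i$ and the labels of $i$ and $j$, the first fact yields
$$\Pr[X_{ij}>x]=(1+o(1))\,\bar\Phi(x+\theta\mathbf 1_{i\not\sim j})\qquad(|x|\le2\lambda).\tag{9}$$
Since $\bar\Phi(x\lambda)=n^{-x^2+o(1)}$ for $x\ge0$, summing over levels gives, for fixed $0<x<1$ and $y>x$,
$$\mathbb E\sum_j\mathbf 1[X_{ij}\le x\lambda]\,e^{y\lambda(X_{ij}-\lambda)}\le n^{(1-x)(1+x-2y)+o(1)}.\tag{10}$$

### B.1 Leakage

We show that, with high probability,
$$\mathrm{cut}(\mathcal C_1)\le(\log n)^{-t(1-2\gamma)}.\tag{11}$$
We may assume $t>0$. Condition on $x_i$ and its label, so that the other points give independent pairs of a label and a score.

Let $y=1-\gamma/4$ and $\gamma'=\gamma^2/100$. By (9), with probability $1-n^{-\Omega(1)}$ the top score is $(1\pm\gamma')\lambda$ and at least $n^{1-y^2-\gamma'}$ scores exceed $y\lambda$. On this event $\beta_i\ge y$, since otherwise
$$N\ge1/\max_jp_{j|i}\ge n^{1-y^2-\gamma'-2y(1+\gamma'-y)}\ge n^{(1-y)^2-3\gamma'}\to\infty.$$
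By (10), the mass that $p_{\cdot|i}$ puts on scores below $(1-\gamma)\lambda$ has expectation at most $n^{-\gamma^2/2+2\gamma'+o(1)}$ on this event.

Now consider a score above $(1-\gamma)\lambda$. By monotonicity, its likelihood ratio in favor of $i\not\sim j$ is at most that of the interval $[(1-\gamma)\lambda-1/\lambda,\,(1-\gamma)\lambda]$. By (9), this is $O(e^{-(1-\gamma)\theta\lambda})$. Since $p_{\cdot|i}$ depends only on the scores, its expected mass on the other cluster is $O((\log n)^{-t(1-\gamma)})$. Markov's inequality gives (11).

### B.2 Hubs

Let $g_j=(d-\|z_j\|^2)/\sqrt{2d}$, and define the set of hubs
$$H=\{j:|g_j-\lambda/\sqrt3|\le\gamma\lambda\}.$$
Each point is a hub with probability at most $n^{-0.31}$, so $|H|\le n^{0.7}$ with high probability.

Given the data, a fresh point $\mu_c+z$ from component $c$ has scores
$$X_j=\big(2\langle z,x_j-\mu_c\rangle+d-\|x_j-\mu_c\|^2\big)/\sqrt{6d}.$$
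These are jointly Gaussian. Their means are $g_j/\sqrt3-\theta\mathbf 1_{j\notin\mathcal C_c}+O(d^{-1/5})$, their variances are $2/3+O(d^{-1/3})$, and their covariances are $O(d^{-1/3})$.

**Non-hubs are negligible.** We claim that
$$\Pr[j\notin H,\ X_{ij}>(1-\gamma^2/4)\lambda]\le n^{-1-\gamma^2/2+o(1)}.\tag{12}$$
Let $G$ be the score standardized given $x_j$ and the labels. It is standard normal and independent of $g_j$. Put $v=(g_j,G)/\lambda$ and $v_0=(\sqrt{1/3},\sqrt{2/3})$. The event forces $\|v-v_0\|\ge\gamma$ and $\langle v,v_0\rangle\ge1-\gamma^2/4-o(1)$. Hence $\|v\|^2\ge1+\gamma^2/2-o(1)$, and Cramér's theorem gives (12).

Define $u=(1-o(1))\lambda$ by $n\bar\Phi(u)=\zeta$, where $\zeta=10^{-3}$. Call row $i$ *regular* if its top score belongs to a hub and
$$\sum_{j\notin H}e^{2\lambda(X_{ij}-u)}\le0.05.$$
Combine (12), the top-score bound in B.1, and (10) with $x=1-\gamma^2/4$ and $y=2$. They show that, with high probability, all but $n^{1-\Omega(1)}$ rows are regular.

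**Scores of hubs.** For $j\in H$ and a fresh point, let $F_j(s)=\Pr[X_j>u+s/\lambda]$. Let $a_j$ be the value of $F_j(0)$ when the fresh point comes from $j$'s component, and write $a(T)=\sum_{j\in T}a_j$.

The function $\log F_j$ is concave. For $|s|\le(\log\log n)^2$, its slope is
$$-\tfrac32(u-g_j/\sqrt3)/\lambda+o(1)\in[-1-\gamma,\,-1+\gamma].$$
So, for a fresh point from either component,
$$\tfrac12a_j(\log n)^{-t(1+\gamma)}\le F_j(0)\le2a_j,\qquad F_j(-s)\le2a_je^{1.1s}\quad(s\ge0).\tag{13}$$
Also $n^{-0.7}\le a_j\le n^{-1/2}$. The sum $a(H\cap\mathcal C_c)$ has independent terms, and its mean is $(1/2+o(1))\zeta$ by (9) and (12). By Chebyshev's inequality, it equals $(1/2+o(1))\zeta$ with high probability.

The scores are nearly independent in the following sense. Take at most five events $\{X_j\in\text{interval}\}$, for distinct hubs, each of probability at least $1/n$. Their joint probability is $1+O(d^{-1/4})$ times the product of their probabilities. Indeed, within $10\lambda$ of the means, the joint and product densities have ratio $1+O(\lambda^2d^{-1/3})$. The remaining region has probability $O(n^{-100})$.

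**Claim B.1.** *For distinct hubs $j,j'$, let $A_{jj'}$ be the event that $X_j,X_{j'}\in(u,u+1/\lambda]$ and $\sum_{l\in H\setminus\{j,j'\}}e^{2\lambda(X_l-u)}\le0.05$. These events are disjoint for distinct unordered pairs, and*
$$\Pr[A_{jj'}]\ge F_j(0)F_{j'}(0)/8.$$
*If a regular row $i$ satisfies $A_{jj'}$, then $p_{j|i},p_{j'|i}\ge e^{-4}/N$.*

*Proof.* On $A_{jj'}$, exactly these two hubs score above $u$, which gives disjointness. The two interval conditions hold with probability at least $F_j(0)F_{j'}(0)/4$. Given them, near independence and (13) yield
$$\mathbb E\sum_l\min\{1,e^{2\lambda(X_l-u)}\}\le(1+o(1))\sum_l\int_0^\infty2e^{-2s}F_l(-s)\,ds\le7\zeta.$$
Markov's inequality gives the probability bound.

If $\beta_i\ge4$, then $\sum_l\sqrt{p_{l|i}}\le\sqrt2+0.1$. By Jensen's inequality, the perplexity is at most the square of this sum, which is less than 3. Hence $\beta_i<4$, and the two largest probabilities differ by a factor at most $e^4$. □

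**Claim B.2.** *For $T\subseteq H$, the top-scoring hub of a fresh point lies in $T$ with probability $O(a(T)+\log^{-5}n)$.*

*Proof.* Let $s_*=\lceil3\log\log n\rceil$. Fix a hub $j$ and an integer $0\le s\le s_*$. The number of other hubs scoring above $u-s/\lambda$ has mean $M=\Omega(e^{0.9s})$.

Condition on $X_j>u-(s+1)/\lambda$. The first four moments of this number agree, up to a factor $1+O(d^{-1/4})$, with those of a sum of independent indicators. Its fourth moment about $M$ is thus $O(M^2+d^{-1/4}M^4)$. So it is zero with probability $O(M^{-2}+d^{-1/4})=O(e^{-1.8s})$.

By (13), the probability that $j$ is the top hub and scores above $u-s_*/\lambda$ is at most
$$F_j(0)+\sum_{s<s_*}F_j(-s-1)\,O(e^{-1.8s})=O(a_j).$$
Without conditioning, the same moment bound shows that no hub scores above $u-s_*/\lambda$ with probability $O(\log^{-5}n)$. □

### B.3 Proof of Lemma 5.2

Condition on the labels, the set $H$, and the positions of the hubs. The non-hubs are then independent, and each is within total variation distance $n^{-0.3}$ of a fresh point.

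We use $O(2^{|H|})$ events, each determined by a subset of $H$. By Hoeffding's inequality and a union bound, each event occurs for a number of non-hubs in $\mathcal C_c$ that is within $O(n^{0.9})$ of $|\mathcal C_c|$ times its fresh-point probability. Below, $\iota=n^{-\Omega(1)}$ absorbs these errors, the hubs and the irregular rows.

For $S\subseteq[n]$, define
$$\alpha_c=\frac{a(S\cap H\cap\mathcal C_c)}{a(H\cap\mathcal C_c)},\qquad\mathrm{cut}_c(S)=P(S\cap\mathcal C_c,\mathcal C_c\setminus S).$$
Suppose a regular non-hub satisfies $A_{jj'}$ with $j\in S$ and $j'\notin S$. It contributes $\Omega(1/n)$ to the cut, whichever side it lies on. Claim B.1 and (13) therefore give
$$\mathrm{cut}_c(S)\ge\Omega(\alpha_c(1-\alpha_c))-\iota,\tag{14}$$
$$\mathrm{cut}(S)\ge\Omega\big((\log n)^{-t(1+\gamma)}\big)\big(\alpha_1(1-\alpha_2)+\alpha_2(1-\alpha_1)\big)-\iota.\tag{15}$$
Let $n_c(S)$ count the points whose nearest neighbor lies in $S\cap\mathcal C_c$. Claims B.1 and B.2 give
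$$\Omega(\alpha_c^2)-\iota\le n_c(S)/n\le O(\alpha_c+\log^{-5}n).\tag{16}$$
Recall that every point contributes at least $1/(2Nn)$ to its affinity with its nearest neighbor.

*Part (i).* Let $S\subseteq\mathcal C_c$ have $\alpha_c\le1/2$. Only $O(n\,\mathrm{cut}(\mathcal C_1))$ points have their nearest neighbor in the other cluster. So (16) gives
$$|S|/n=O\big(\mathrm{cut}_c(S)+\alpha_c+\log^{-5}n+\mathrm{cut}(\mathcal C_1)\big).$$
By (14), $\alpha_c=O(\mathrm{cut}_c(S)+\iota)$, so that term can be dropped. In any bipartition of $\mathcal C_c$, one side has $\alpha_c\le1/2$. The bound therefore applies to the size of the smaller side. Together with (11), this proves (i).

*Part (ii).* For any $S\subseteq[n]$ with $\alpha_1,\alpha_2\le1/2$, the same argument gives
$$|S|/n=O(\mathrm{cut}(S)+\log^{-5}n).\tag{17}$$
If some $\alpha_c>1/2$, then by (16), $\Omega(n)$ points have their nearest neighbor in $S$. So $\mathrm{cut}(S)=\Omega(1)$ when $|S|\le\phi n$ and $\phi$ is small. This proves (5).

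By Claim B.1, $\Omega(n)$ regular non-hubs have top score above $u$. Group each with its nearest neighbor. Hub $j$ receives at most $2a_jn+O(n^{0.9})=O(n^{0.9})$ points, and the groups carry affinity $\Omega(1)$. This proves granularity.

*Part (iii).* If $\alpha_1$ and $\alpha_2$ lie on the same side of $1/2$, apply (17) to $S$ or to $S^c$. Otherwise apply (15). □
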